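# Certifying from the Data how Nearly a Window Minimises Integrated Square Error

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $R(h)$ be the amount by which the integrated square error of a kernel density estimate with window $h$ exceeds its minimum over all windows. For a class of smooth, compactly supported kernels on $\mathbb R^p$, we construct an explicit statistic which, with probability at least $1-\alpha$, bounds $R(h)$ for all $h$. The guarantee holds for every sample size $n\ge3$ and every square integrable density. Suppose further that the density is bounded and that mean integrated square error has a non-degenerate minimum, as it does under the conditions of Hall and Marron. Then the bound at the cross-validatory window has order $n^{-1}$ and is asymptotic to the true $1-\alpha$ quantile of $R$ there. At each such density, however smooth, no rule for choosing the window has a valid bound which is smaller by a constant factor with probability tending to one. For rules which estimate the non-random optimal window at a faster rate than cross-validation, no valid bound stays below a fixed multiple of $n^{-1}$ with probability tending to one.

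## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent with a square integrable density $f$ on $\mathbb R^p$, and that $f$ is estimated by

$$f_n(x|h)\equiv(nh^p)^{-1}\sum_iK\{(x-X_i)/h\}.$$

Write $\Delta(h)\equiv\int\{f_n(x|h)-f(x)\}^2dx$ and $M(h)\equiv E\Delta(h)$. The least-squares cross-validatory criterion of Rudemo [23] and Bowman [5] is

$$CV(h)\equiv\int f_n^2(x|h)\,dx-\frac2{n(n-1)h^p}\sum_{i\ne j}K\{(X_i-X_j)/h\}.$$

Denote minimisers of $\Delta$, $M$ and $CV$ over $h>0$ by $\hat h_0$, $h_0$ and $\hat h_c$. Hall and Marron [11] proposed that a window be judged by $R(h)\equiv\Delta(h)-\Delta(\hat h_0)$, which we call its *regret*. For densities with two well-behaved derivatives they proved that

$$nR(\hat h_c)\xrightarrow{\mathscr D}\tfrac12\sigma_c^2c_3^{-1}\chi_1^2,\tag{1.1}$$

where $\sigma_c$ and $c_3$ depend on $f$ and $K$.

Someone holding a single sample cannot rely on (1.1), because no sample can confirm that $f$ has two derivatives. The same difficulty affects later selectors, such as those of [10] and [13], whose limiting regret is smaller than (1.1) when $f$ is smoother. Loader [21] has criticised plug-in rules for their dependence on such assumptions. We therefore ask how small the regret can be *shown* to be. Call a statistic $U$ a *certificate* of level $1-\alpha$ for a data-driven window $\hat h$ if

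$$P_f\{R(\hat h)\le U\}\ge1-\alpha\quad\text{for every square integrable density }f.$$

For the error $\Delta(\hat h)$ itself, any such bound is infinite with probability at least $1-\alpha$ (Remark 2.2). Regret behaves quite differently. For kernels satisfying condition (2.1) below, Theorem 2.1 gives a certificate for all windows simultaneously, together with a confidence set for $\hat h_0$.

Our sharp results assume that $f$ is bounded and that the minimum of $M$ is non-degenerate, in the sense of (2.9). This covers the densities of [11] and some discontinuous ones. Theorem 2.2 shows that the certificate for $\hat h_c$ is asymptotic to the $1-\alpha$ quantile of $R(\hat h_c)$. Thus validity for all densities and sample sizes costs nothing in the limit. Theorem 2.3 shows that no selector can be certified below a fixed fraction of that quantile with probability tending to one. This lower bound holds at each individual density, the normal included. The constant in (1.1), derived as a property of one method, is therefore the exact threshold for what can be certified by any method. Theorem 2.4 shows that for $h_0$, and for accurate estimates of it, no multiple of $n^{-1}$ is such a threshold.

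The closest earlier work, besides [11], is that of Hall and Marron [12] and Hall and Johnstone [10], who bound the accuracy with which $\hat h_0$ can be estimated for smooth $f$. Stone [24] proved first-order optimality of $\hat h_c$ without smoothness. Finite-sample oracle inequalities are given in [9, 19], but they involve unknown features of $f$. Inference for cross-validated error has been developed asymptotically by Bayle et al. [1] and Lei [18], and its Gaussian counterpart by Bellec and Zhang [2]. Koltchinskii [17] gives observable bounds on excess risk over a class of functions fixed in advance, whereas our competitors are built from the sample which judges them. Limits on inference without smoothness are due to Donoho [8] and Li [20], among others, and Hore and Barber [14] avoid a related limit by smoothing the target. The aim of combining finite-sample validity with asymptotic efficiency is that of Romano and Wolf [22], who treat a bounded mean. Our construction localises first and then uses a pointwise critical value, an idea found in Berger and Boos [3] and Zrnic and Fithian [25].

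## 2. Results

Throughout, $n\ge3$ and $0<\alpha<1$. A wide hat denotes a Fourier transform, $Z$ is standard normal, and $P(|Z|>z_\alpha)=\alpha$. The symbols $c$ and $C$ denote positive constants which may change from line to line. We assume:

(2.1) $K$ is even, vanishes outside the unit ball and has Hölder continuous second derivatives. Also $\int K=1$, $\int K^2<2K(0)$, and $|1-\widehat K(\omega)|\asymp\min(|\omega|,1)^t$ for some $t>0$.

The last two requirements hold, with $t=2$, if $K$ is nonnegative and has its maximum at the origin. As $h\to0$ all three criteria diverge, almost surely. As $h\to\infty$, each of $\Delta-\int f^2$, $M-\int f^2$ and $CV$ is asymptotic to $h^{-p}\{\int K^2-2K(0)\}<0$. Hence the minimisers exist.

We work with $s=\log h$, writing $\Delta(s)$, $s_0$, $\hat s_0$, $\hat s_c$ and so on. Primes on functions denote derivatives in $s$.

Let $G$ be bounded and even, and vanish outside the ball of radius 2. Put $G_s(x)\equiv e^{-ps}G(e^{-s}x)$, $\xi_{ij}\equiv G_s(X_i-X_j)/\{n(n-1)\}$, $\xi_i\equiv\sum_{j\ne i}\xi_{ij}$ and $\bar\xi\equiv n^{-1}\sum_i\xi_i$. Define the statistics

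$$A_s(G)\equiv\sum_i\xi_i,\qquad S_s(G)^2\equiv\sum_i(\xi_i-\bar\xi)^2+\sum_{i\ne j}\xi_{ij}^2,\tag{2.2}$$

and the unobservable errors

$$\Lambda_s(G)\equiv A_s(G)-n^{-1}\sum_i(G_s*f)(X_i),\qquad\Gamma_s(G)\equiv A_s(G)-EA_s(G).$$

With $DG\equiv-pG-x\cdot\nabla G$ we have $\partial G_s/\partial s=(DG)_s$. Let $L_0$ be the indicator of the ball of radius 2, and put

$$L_1\equiv-2DK,\qquad L_2\equiv DL_1,\qquad L_3\equiv D\{(1-n^{-1})K*K-2K\}.$$

Writing $\delta\equiv CV-\Delta$, we have

$$\delta'=\Lambda_s(L_1),\quad\delta''=\Lambda_s(L_2),\quad(CV-M)'=\Gamma_s(L_3),\quad(CV-M)''=\Gamma_s(DL_3).\tag{2.3}$$

We now construct the certificate. Set

$$\gamma\equiv\alpha/(10\log n),\qquad\varepsilon\equiv(\log n)^{-3},\qquad s_*\equiv-3\log n,\qquad z\equiv z_{\alpha-5\gamma}.$$

Let $N(r)$ be the largest number of observations in a closed ball of radius $r$, and put

$$\bar\nu_s\equiv\frac{4N(2e^s)+8/\gamma}{n(n-1)e^{ps}},\qquad b_j(s)\equiv S_s(L_j)+\|L_j\|_\infty\bar\nu_s.$$

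The first stage is a crude global bound. Let $d_0(s,s')$ be twice the supremum, over $u$ between $s$ and $s'$, of

$$b(u)\equiv\begin{cases}104\gamma^{-1}(1+u^2)\{b_1(u)+b_3(u)\},&u\ge s_*,\\[2pt](\|L_1\|_\infty+\|L_3\|_\infty)\,e^{p(s_*-u)}\{2A_{s_*}(L_0)+33\gamma^{-1}b_0(s_*)\},&u<s_*.\end{cases}$$

Define

$$\mathscr A\equiv\{s:CV(s)-CV(\hat s_c)\le d_0(s,\hat s_c)\},\qquad J\equiv[\hat s_c-\varepsilon/2,\ \hat s_c+\varepsilon/2].$$

The second stage is a sharp local bound,

$$\tau\equiv\sup_{u\in J}\big\{zS_u(L_1)+(55+10z)\gamma^{-1}\|L_1\|_\infty\bar\nu_u\big\}+22\varepsilon\gamma^{-1}\sup_{u\in J}b_2(u).$$

If $\mathscr A\subset J$, put $\mathscr C\equiv\{s\in J:|CV'(s)|\le\tau\}$. Otherwise put $\mathscr C\equiv\mathscr A$. Let $d(s,s')\equiv\tau|s-s'|$ if $\mathscr A\subset J$ and $s,s'\in J$, and let $d\equiv d_0$ in all other cases. Finally, put

$$U(s)\equiv\sup_{s'\in\mathscr C}\{CV(s)-CV(s')+d(s,s')\}.\tag{2.4}$$

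Both $\mathscr C$ and $U$ depend only on the data, $K$ and $\alpha$.

We give the main arguments in this section and defer the supporting estimates to Sect. 3. To establish validity, put $\nu_s\equiv\{EN(2e^s)^2\}^{1/2}/\{n(n-1)e^{ps}\}$, and let $b_j^\circ$ be $b_j$ with $\nu_s$ in place of $\bar\nu_s$. By Lemma 3.2, with probability at least $1-\gamma$ we have $\nu_s\le\bar\nu_s$, and so $b_j^\circ(s)\le b_j(s)$, for all $s$. By Lemma 3.1(iii), Fubini's theorem and Markov's inequality, each of the following three inequalities fails with probability at most $\gamma$:

$$\int\Big\{\frac{|\Lambda_u(L_1)|}{b_1^\circ(u)}+\frac{|\Gamma_u(L_3)|}{b_3^\circ(u)}\Big\}\frac{du}{1+u^2}\le\frac{104}\gamma,\qquad\frac{|\Lambda_{s_*}(L_0)|+|\Gamma_{s_*}(L_0)|}{b_0^\circ(s_*)}\le\frac{33}\gamma,\tag{2.5}$$

$$\int_{s_0-\varepsilon}^{s_0+\varepsilon}\frac{|\delta''(u)|}{b_2^\circ(u)}\,du\le\frac{22\varepsilon}\gamma.\tag{2.6}$$

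The point $s_0$ is unknown but not random. So the same lemma shows that

$$|\delta'(s_0)|\le zS_{s_0}(L_1)+(55+10z)\gamma^{-1}\|L_1\|_\infty\nu_{s_0}\tag{2.7}$$

fails with probability at most $\alpha-4\gamma$. All five statements therefore hold with probability at least $1-\alpha$. Suppose that they do.

For $u<s_*$ we have $|G_u|\le\|G\|_\infty e^{p(s_*-u)}(L_0)_{s_*}$. Consequently

$$|\Lambda_u(G)|\le\|G\|_\infty e^{p(s_*-u)}\{2A_{s_*}(L_0)+|\Lambda_{s_*}(L_0)|\},$$

and likewise for $\Gamma$. Integrate (2.3) separately on the two sides of $s_*$ and use (2.5). This gives, for all $s$ and $s'$,

$$|\delta(s)-\delta(s')|+|(CV-M)(s)-(CV-M)(s')|\le d_0(s,s').\tag{2.8}$$

Since $s_0$ minimises $M$ and $\hat s_0$ minimises $\Delta$, both lie in $\mathscr A$.

If $\mathscr A\subset J$, then $s_0\in J\subset[s_0-\varepsilon,s_0+\varepsilon]$, and (2.6) and (2.7) give $|\delta'|\le\tau$ on $J$. As $\Delta'(\hat s_0)=0$, it follows that $|CV'(\hat s_0)|\le\tau$. Thus, whether or not $\mathscr A\subset J$, we have $\hat s_0\in\mathscr C$ and

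$$R(s)=CV(s)-CV(\hat s_0)-\{\delta(s)-\delta(\hat s_0)\}\le CV(s)-CV(\hat s_0)+d(s,\hat s_0)\le U(s).$$

This proves our first result.

**Theorem 2.1.** *Assume* (2.1). *For every $n\ge3$ and every square integrable density $f$,*

$$P_f\{\hat s_0\in\mathscr C,\ \text{and }R(s)\le U(s)\text{ for all }s\}\ge1-\alpha.$$

In particular, $U$ certifies any window, even one chosen by eye.

We turn to the size of $U$. Write $M_0\equiv M(s_0)$, and suppose that $f$ is bounded. Since $\hat s_c\in\mathscr C$,

$$0\le U(s)-\{CV(s)-CV(\hat s_c)\}\le\sup_{s'\in\mathscr C}d(s,s').$$

By Lemma 3.3, with probability tending to one $M\le CM_0$ on $\mathscr A\cup J$, and the right side is at most $Cn^{-1/2}\{M(s)^{1/2}+M(s)\}\log^4n\le n^{-c}M(s)$. The same lemma shows that $CV(s)-CV(\hat s_c)$ and $R(s)$ both equal $M(s)-M_0+O_p\{n^{-c}M(s)\}$, uniformly in $s$. This gives part (i) of the next theorem.

For a sharp result we require that the minimum of $M$ be non-degenerate:

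(2.9) $f$ is bounded, and for some $c>0$, all large $n$ and all $s$,

$$M_0\le(cnh_0^p)^{-1},\qquad M(s)-M_0\ge cM_0\min\{(s-s_0)^2,1\}.$$

Sufficient conditions are given in Remark 2.1. Define

$$\sigma_n^2\equiv\operatorname{var}\delta'(s_0),\qquad\kappa_n\equiv M''(s_0),\qquad u_n\equiv z_\alpha^2\sigma_n^2/(2\kappa_n),$$

and put $x(s)\equiv\kappa_n(s-\hat s_c)/\sigma_n$ and $Z_n\equiv\delta'(s_0)/\sigma_n$. Lemma 3.4 shows that $\sigma_n^2\asymp M_0/n$ and $\kappa_n\asymp M_0$, that $P(\mathscr A\subset J)\to1$, and that, uniformly in $|s-s_0|\le\varepsilon$,

$$CV'(s)/\sigma_n=x(s)\{1+o(1)\}+o_p(1),\tag{2.10}$$

$$2\kappa_n\sigma_n^{-2}R(s)=\{x(s)-Z_n\}^2+o_p(1)\{1+x(s)^2\}.\tag{2.11}$$

By Lemma 3.3, on this interval $\nu_s$ and $\bar\nu_s$ are $O_p(n^{-c}\sigma_n)$, and $b_2=O_p(\sigma_n\log n)$. Lemma 3.1 therefore gives $Z_n\xrightarrow{\mathscr D}N(0,1)$ and $S_{s_0}(L_1)/\sigma_n\xrightarrow p1$. Because $S$ is a seminorm in the array $(\xi_{ij})$,

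$$|S_u(L_1)-S_{s_0}(L_1)|\le\Big|\int_{s_0}^uS_v(L_2)\,dv\Big|=O_p(\varepsilon\sigma_n\log n).$$

Now $\varepsilon\gamma^{-1}\log n\to0$, and so $\tau/\sigma_n\xrightarrow pz_\alpha$. By (2.10), $\mathscr C$ lies between the two intervals $\{|x|\le z_\alpha\pm o_p(1)\}$. Integrate (2.10), substitute into (2.4), and note that

$$\sup_{|y|\le z_\alpha}(x^2-y^2+2z_\alpha|x-y|)=(|x|+z_\alpha)^2.$$

We obtain, uniformly on $J$,

$$2\kappa_n\sigma_n^{-2}U(s)=\{|x(s)|+z_\alpha\}^2\{1+o_p(1)\}.\tag{2.12}$$

Taking $s=\hat s_c$ in (2.11) and (2.12) gives part (ii) below.

**Theorem 2.2.** *Assume* (2.1).

(i) *If $f$ is bounded, then $\sup_s|U(s)-R(s)|/M(s)\xrightarrow p0$, and*

$$U(\hat s_c)=O_p\{(M_0/n)^{1/2}\log^4n\}=o_p(M_0).$$

(ii) *Under* (2.9), *$u_n\asymp n^{-1}$ and*

$$U(\hat s_c)/u_n\xrightarrow p1,\qquad R(\hat s_c)/u_n\xrightarrow{\mathscr D}\chi_1^2/z_\alpha^2.$$

*Hence $P\{R(\hat s_c)\le U(\hat s_c)\}\to1-\alpha$. The diameter of $\mathscr C$ is $\{2z_\alpha+o_p(1)\}\sigma_n/\kappa_n$.*

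Next we show that $u_n$ cannot be reduced by changing the certificate or the window. Fix $f$ satisfying (2.9). For each $n$, let $\hat s$ be any selector and $U^*$ any certificate for it. For $0<\rho<1$, let $\mathscr F$ be the event $\{U^*\le\rho^2u_n\}$.

Let $\beta\equiv(1,1,-1)$ and $0<\iota<1$. After passing to a subsequence, Lemma 3.5 supplies a statistic $T\in\mathbb R^3$, a matrix $\Sigma$, and laws $P_\vartheta$, $\vartheta\in[0,\infty)^3$. Under $P_\vartheta$ the sample comes from a random density close to $f$, and

$$Z_n=\beta\cdot(T-\Sigma\vartheta)+r_n+o_p(1),\qquad Er_n^2\le C\iota^2.$$

Also $v\equiv\beta\cdot\Sigma\beta=1+O(\iota)$. The certificate is valid under each of these densities, and Lemma 3.4 applies to them. So on $\mathscr F$, apart from an event of probability at most $\alpha+o(1)$, we have $|x(\hat s)-Z_n|\le\rho z_\alpha+o_p(1)$. Put $Y\equiv\beta\cdot T-x(\hat s)$, which is a function of the sample. For $\lambda>\rho z_\alpha$, Chebyshev's inequality gives

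$$P_\vartheta(\mathscr F)\le P_\vartheta(|Y-\beta\cdot\Sigma\vartheta|<\lambda)+\alpha+C\iota^2(\lambda-\rho z_\alpha)^{-2}+o(1).$$

Take $\vartheta^j\equiv(2\lambda/v)(j,j,m-j)$ for $0\le j\le m$. The numbers $\beta\cdot\Sigma\vartheta^j$ are spaced $2\lambda$ apart, so the $m+1$ events on the right are disjoint. Their probabilities sum to at most $E_f\max_j\mathscr L_{\vartheta^j}$, where $\mathscr L_\vartheta$ is the likelihood ratio of the sample under $P_\vartheta$ with respect to $P_f$.

By Lemma 3.5(ii) and uniform integrability, this expectation converges to the corresponding quantity for the laws $N(\Sigma\vartheta^j,\Sigma)$. For those laws $\beta\cdot T$ is sufficient and has variance $v$, so the limit is $1+mP(|Z|\le\lambda v^{-1/2})$. Therefore

$$\frac1{m+1}\sum_{j=0}^mP_{\vartheta^j}(\mathscr F)\le\alpha+P(|Z|\le\lambda v^{-1/2})+\frac1{m+1}+\frac{C\iota^2}{(\lambda-\rho z_\alpha)^2}+o(1).\tag{2.13}$$

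Choose $\lambda\in(\rho z_\alpha,z_\alpha)$, and then $\iota$ small and $m$ large. The right side of (2.13) is then bounded away from 1. If $P_f(\mathscr F)$ tended to 1, so would the left side, because $E_f\mathscr L_\vartheta^2$ is bounded.

For small $\rho$, choose instead $\lambda=2\rho z_\alpha$, $\iota=\rho^2$ and $m=\lfloor\rho^{-1/2}\rfloor$. Then $|\vartheta^j|\le C\rho^{1/2}$, and

$$|P_{\vartheta^j}(\mathscr F)-P_f(\mathscr F)|\le(E_f\mathscr L_{\vartheta^j}^2-1)^{1/2}\le C\rho^{1/2}+o(1).$$

So (2.13) gives $P_f(\mathscr F)\le\alpha+C\rho^{1/2}+o(1)$. Since $x(\hat s_0)=Z_n+o_p(1)$, the whole argument applies also to an interval for $\hat s_0$, with $\hat s$ its midpoint.

**Theorem 2.3.** *Assume* (2.1), *and let $f$ satisfy* (2.9). *For any selectors, any certificates $U^*$ of level $1-\alpha$ for them, and any $0<\rho<1$,*

$$\limsup_{n\to\infty}P_f(U^*\le\rho^2u_n)<1.$$

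*This upper limit is also at most $\alpha+C\rho^{1/2}$, where $C$ depends only on $f$, $K$ and $\alpha$. If an interval covers $\hat s_0$ with probability at least $1-\alpha$ under every square integrable density, the same two bounds hold for the probability that its length is at most $2\rho z_\alpha\sigma_n/\kappa_n$.*

Finally, consider a selector aimed at $h_0$, and so accurate that $\hat s-s_0=o_p(\sigma_n/\kappa_n)$ under $f$. For any $\lambda>0$, Lemma 3.6 gives a random density close to $f$ for which $|E\,CV'(s_0)|\ge\lambda\sigma_n$ with probability tending to one. Its likelihood ratio has bounded second moment, so $\hat s-s_0=o_p(\sigma_n/\kappa_n)$ under this alternative as well. There the variances of $CV'(s_0)/\sigma_n$ and $Z_n$, given the density, are bounded independently of $\lambda$, by Lemma 3.3(ii).

By (2.10) and (2.11), for any $u$ we may therefore choose $\lambda$ so that, for large $n$, $R(\hat s)>u/n$ with probability at least $(1+\alpha)/2$ under the alternative. A certificate must then exceed $u/n$ with probability at least $(1-\alpha)/2$. By the Cauchy–Schwarz inequality, the probability of this event under $f$ is bounded away from zero.

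**Theorem 2.4.** *Assume* (2.1) *and* (2.9), *and suppose that $\hat s-s_0=o_p(\sigma_n/\kappa_n)$ under $f$. For any certificates $U^*$ of level $1-\alpha$ for $\hat s$, and every $u<\infty$,*

$$\limsup_{n\to\infty}P_f(nU^*\le u)<1.$$

### Remarks

*2.1. The Non-degeneracy Condition.* Condition (2.9) holds if $f$ is bounded and $\int|\omega|^{2t}|\widehat f|^2<\infty$. To see this, let $B$ be the integrated squared bias, given by (3.3) below. Dominated convergence shows that $e^{-2ts}B(s)$ and $e^{-2ts}B''(s)$ have positive limits as $s\to-\infty$. Thus $h_0\asymp n^{-1/(2t+p)}$ and $M_0\asymp(nh_0^p)^{-1}$. Moreover $M''\ge cM_0$ on any interval of fixed length about $s_0$, while $M\ge2M_0$ outside a sufficiently long one.

The same argument, with $a$ in place of $t$, covers bounded $f$ with $|\widehat f(\omega)|^2\sim C|\omega|^{-p-2a}$ as $|\omega|\to\infty$, where $0<a<t$. The exponential and Laplace densities are examples.

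When $p=1$, $t=2$ and $f$ satisfies the conditions of [11], comparison of (1.1) with Theorem 2.2 gives

$$nu_n\to\tfrac12\sigma_c^2c_3^{-1}z_\alpha^2.$$

Here $\sigma_n/\kappa_n\asymp n^{-1/10}$. So Theorem 2.4 applies to $h_0$ itself, and to any selector with relative error $o_p(n^{-1/10})$.

*2.2. The Error Itself Cannot be Certified.* Suppose that $P_f\{\Delta(\hat h)\le V\}\ge1-\alpha$ for all square integrable $f$. Draw $m$ points from a given $f$, and let $\tilde f$ be the equal mixture of the uniform densities on balls of radius $r$ about them. As $r\to0$, the law of a sample from $\tilde f$ is within total variation distance $n^2/m+o(1)$ of that of a sample from $f$, while $\|\tilde f\|_2\to\infty$ uniformly. Under $\tilde f$ we have $\Delta^{1/2}\ge\|\tilde f\|_2-\|f_n\|_2$. Letting $r\to0$ and then $m\to\infty$ gives $P_f(V=\infty)\ge1-\alpha$. This argument is of the kind used in [8].

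*2.3. Assuming Two Derivatives Does Not Help.* Let $p=1$ and $t=2$, with $f$ as in [11]. The alternatives in Lemmas 3.5 and 3.6 have the form $f(1+\psi)$. By (3.7), $\psi$ and its first two derivatives are uniformly $O(n^{-1/20})$. Hence Theorems 2.3 and 2.4 remain true if validity is demanded only on a $C^2$ neighbourhood of $f$.

*2.4. Limitations.* Our constants and logarithmic factors were chosen to keep the proofs short. The certificate is always valid, but it approaches $u_n$ only for extremely large $n$. Also, Theorem 2.3 does not exclude certificates which are sometimes below $u_n$ and sometimes above it, and we make no claim about smallest expected size. Likewise, the selectors of Theorem 2.4 do have certificates of size $O_p(n^{-1})$, by (2.12). What they lack is a non-random bound of that order.

## 3. Lemmas

The first two lemmas hold for an arbitrary sampling distribution. Let $g(x,y)$ be symmetric, with $|g|\le1$ and $g=0$ when $|x-y|>r$. Write its Hoeffding decomposition as $g(x,y)=\theta+a(x)+a(y)+q(x,y)$, and put

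$$W\equiv(n-1)\sum_ia(X_i)+\sum_{i\ne j}q(X_i,X_j),\qquad V\equiv\sum_{i\ne j}\{g(X_i,X_j)-\theta\}.$$

Then

$$\sigma^2\equiv\operatorname{var}W=n(n-1)^2Ea^2+2n(n-1)Eq^2,\qquad\operatorname{var}V\le4\sigma^2.$$

Define $S$ by (2.2) with $\xi_{ij}=g(X_i,X_j)$, and let $\nu=\nu(r)\equiv\{EN(r)^2\}^{1/2}$. If $g(x,y)=G\{e^{-s}(x-y)\}/\|G\|_\infty$ and $r=2e^s$, then $\Lambda_s(G)$, $\Gamma_s(G)$, $S_s(G)$ and $\|G\|_\infty\nu_s$ are the same multiple of $W$, $V$, $S$ and $\nu$ respectively.

**Lemma 3.1.** (i) $E(S-\sigma)^2\le(10\nu)^2$.

(ii) *On an extension of the probability space there is a standard normal $Z$ with $E|W-\sigma Z|\le55\nu$. This remains true if $a$ is replaced, in $W$ and $\sigma$, by any function with mean zero and oscillation at most $2\nu/n$.*

(iii) *We have $E\{|W|/(S+\nu)\}\le11$ and $E\{|V|/(S+\nu)\}\le22$. For all $z,\gamma>0$,*

$$P\{|W|>zS+(55+10z)\nu/\gamma\}\le P(|Z|>z)+\gamma.$$

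*Proof.* Write $N=N(r)$. We have $\nu\ge1$, and every ball of radius $r$ has probability at most $\nu/n$. Hence $\bar g\equiv\theta+a$ satisfies $|\bar g|\le\nu/n$.

We use the Efron–Stein inequality in the form $\operatorname{var}Y\le\sum_kE(Y-Y^{(k)})_+^2$, where $Y^{(k)}$ is computed with $X_k$ replaced by an independent copy $X_k'$ ([4], Theorem 3.1). If $Y=|y|$ is a Euclidean norm, then $Y-Y^{(k)}\le u\cdot(y-y^{(k)})$. Here $u=y/|y|$, taken to be zero if $y=0$, depends only on the original sample. Also, for any $Y\ge0$,

$$E\{Y-(EY^2)^{1/2}\}^2\le2\operatorname{var}Y,\qquad E|Y^2-EY^2|\le(8\operatorname{var}Y\cdot EY^2)^{1/2}.\tag{3.1}$$

Let $I_{kj}$ and $I'_{kj}$ indicate that $X_j$ lies within distance $r$ of $X_k$ and of $X_k'$, respectively. Let $E'$ denote expectation over the copies. For $u\in\mathbb R^n$ depending on the sample,

$$\Big[\sum_kE'\Big\{\sum_{j\ne k}(|u_k|+|u_j|)(I_{kj}+I'_{kj})\Big\}^2\Big]^{1/2}\le\{3N+(\nu N)^{1/2}\}|u|.\tag{3.2}$$

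Indeed, each of the two terms containing $|u_k|$ contributes at most $N|u|$. So does $\sum_jI_{kj}|u_j|$, because $(I_{kj})$ is symmetric with row sums at most $N$. For the last term, $E'(\sum_jI'_{kj}|u_j|)^2\le N|u|^2\nu/n$. The factor multiplying $|u|$ in (3.2) has root mean square at most $4\nu$.

(i) The statistic $S$ is the norm of the vector with coordinates $\xi_i-\bar\xi$ and $\xi_{ij}$. Let $(u_i,v_{ij})$ be the corresponding unit vector, so that $\sum u_i=0$. Then

$$S-S^{(k)}\le\sum_{j\ne k}(|u_k|+|u_j|+|v_{kj}+v_{jk}|)(I_{kj}+I'_{kj}).$$

The terms in $v$ add at most $4N^{1/2}|v|$ to (3.2). Hence $\operatorname{var}S\le16\nu^2+16EN\le32\nu^2$. Orthogonality of the Hoeffding components gives

$$ES^2=(n-1)(n-2)\{(n-2)Ea^2+Eq^2\}+n(n-1)(\theta^2+2Ea^2+Eq^2).$$

Therefore $\sigma^2-ES^2=(n-1)\{(n-4)Ea^2+2Eq^2-n\theta^2\}$. Since $\theta^2+Ea^2\le(\nu/n)^2$ and $Eq^2\le\nu/n$, this is at most $3\nu^2$ in absolute value. By (3.1), the root mean square of $S-\sigma$ is at most $8\nu+3^{1/2}\nu\le10\nu$.

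(ii) We use Stein's method, in the manner of Chatterjee [6]. We may assume that $\sigma>0$. Put $Q_i\equiv\sum_{j\ne i}q(X_i,X_j)$ and $a_i\equiv(n-1)a(X_i)$, and define

$$C_i\equiv a_i+Q_i,\qquad D_i\equiv a_i+2Q_i,\qquad F_i\equiv a_i+\tfrac32Q_i.$$

Then $W=\sum C_i$, the variable $W-D_i$ does not involve $X_i$, and $C_i$ has mean zero given the other observations. Furthermore $\Theta\equiv\sum C_iD_i=|F|^2-|Q/2|^2$ has mean $\sigma^2$.

For a test function with Lipschitz constant 1, the solution $\chi$ of Stein's equation satisfies $|\chi'|\le(2/\pi)^{1/2}$ and $|\chi''|\le2$ ([7], Lemma 2.4). Apply Taylor's theorem to

$$E\{W\chi(W/\sigma)\}=\sum_iE\big(C_i[\chi(W/\sigma)-\chi\{(W-D_i)/\sigma\}]\big).$$

It shows that the Wasserstein distance between $W$ and $\sigma Z$ is at most

$$(2/\pi)^{1/2}\sigma^{-1}E|\Theta-\sigma^2|+\sigma^{-2}\sum_iE(|C_i|D_i^2).$$

Now $q(x,y)=g(x,y)-\bar g(x)-\bar g(y)+\theta$. When $X_k$ is replaced, the terms in $\bar g$ change $Q_k$ by at most $2\nu$, and every other $Q_i$ by at most $2\nu/n$. They thus add at most $4\nu|u|$ to (3.2). Also $a_k$ changes by at most $2\nu$. So $|Q|$ and $|F|$ have standard deviations at most $8\nu$ and $14\nu$. Since $E|F|^2\le9\sigma^2/8$ and $E|Q/2|^2\le\sigma^2/8$, (3.1) gives $E|\Theta-\sigma^2|\le46\nu\sigma$.

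Next, $|C_i|\le\sum_{j\ne i}I_{ij}+5\nu$. Given $X_i$, the variable $D_i$ is a sum of independent and identically distributed terms $d_j$, $j\ne i$. Therefore

$$\sum_{j\ne i}E(I_{ij}D_i^2)\le\sum_{j\ne i}\{2(\nu/n)E(D_i-d_j)^2+2Ed_j^2\}\le(2\nu+2)ED_i^2.$$

As $\sum ED_i^2\le2\sigma^2$, we obtain $\sum E(|C_i|D_i^2)\le18\nu\sigma^2$. The distance is thus at most $\{46(2/\pi)^{1/2}+18\}\nu\le55\nu$, and the quantile coupling attains it.

(iii) We have $\sigma/(S+\nu)\le1+|S-\sigma|/\nu$, so the first two bounds follow from (i) and the Cauchy–Schwarz inequality. When $|Z|\le z$,

$$|W|-zS\le|W-\sigma Z|+z|S-\sigma|.$$

The right side has mean at most $(55+10z)\nu$, and Markov's inequality completes the proof. ∎

**Lemma 3.2.** *For $0<\gamma<1$, with probability at least $1-\gamma$ we have $\nu(r)\le4N(r)+8/\gamma$ for all $r>0$.*

*Proof.* Fix a ball containing $N(r)$ observations. Only the replacement of one of these can lower $N(r)$, and then by at most 1. So $\operatorname{var}N(r)\le\mu(r)\equiv EN(r)$, whence $\nu\le\mu+\frac12$.

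Let $l_k\equiv2^{k+3}/\gamma$ for $k\ge0$. If $\mu(r)\ge l_k$, Chebyshev's inequality gives $P\{N(r)<l_k/2\}\le4/l_k$. These events are nested in $r$, so the same bound holds for their union over all such $r$. Since $\sum_k4/l_k=\gamma$, with probability at least $1-\gamma$ we have $\mu(r)\le\max\{4N(r),8/\gamma\}$ for all $r$. The result follows because $N\ge1$. ∎

From now on we assume (2.1), and $f$ is a fixed bounded density. A sequence of densities $\tilde f=\tilde f^{(n)}$ is *near* $f$ if, for some $c>0$ and all large $n$,

$$\tilde f\le2f,\qquad\|\tilde f-f\|_2^2\le n^{-c}M_0.$$

When the sample comes from $\tilde f$, the quantities $\Delta$, $R$, $\delta$, $\Lambda$, $\Gamma$, $\nu_s$ and $\hat s_0$ refer to $\tilde f$, and $\tilde M\equiv E\Delta$. The quantities $M$, $s_0$, $\sigma_n$ and $\kappa_n$ continue to refer to $f$. Put $w(s)\equiv n^{-1/2}\{M(s)^{1/2}+M(s)\}$.

**Lemma 3.3.** *Let the sample come from a density near $f$, and let $n$ be large.*

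(i) *We have $M_0\to0$ and $nM_0\ge n^c$. Also $M(u)\le C\{M(s)+M(s')\}$ for $u$ between $s$ and $s'$, and $M(u)\le CM(s)$ for $|u-s|\le1$.*

(ii) *For $G=L_1$, $L_2$, $L_3$ or $DL_3$, the variances of $\Lambda_s(G)$ and $\Gamma_s(G)$ are at most $CM(s)/n$, where $C$ depends only on $f$ and $K$. Also $\nu_s\le Cn^{-1}\{1+M(s)\log n\}$.*

(iii) *With probability tending to one, the following statements hold. For $s\ge s_*$ and $j=1,2,3$,*

$$\bar\nu_s\le Cn^{-1}\{1+M(s)\log n\},\qquad b_j(s)\le Cw(s)\log n.$$

*For all $s,s'$, and for $H=CV$ or $H=\Delta$,*

$$d_0(s,s')\le C\{w(s)+w(s')\}\log^4n,$$

$$|H(s)-H(s')-M(s)+M(s')|\le n^{-c}\{M(s)+M(s')\}.$$

*Finally, $M\le(1+n^{-c})M_0$ on $\mathscr A\cup\{\hat s_0\}$.*

*Proof.* (i) We have

$$M(s)=n^{-1}e^{-ps}\!\int K^2+B(s)-n^{-1}\|K_s*f\|_2^2,\qquad B(s)\equiv(2\pi)^{-p}\!\int|\widehat f(\omega)|^2\{1-\widehat K(e^s\omega)\}^2d\omega.\tag{3.3}$$

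The last term of $M$ and its first two derivatives are $O(n^{-1})$. By (2.1),

$$B(s)\asymp B^*(s)\equiv\int|\widehat f(\omega)|^2\min(e^s|\omega|,1)^{2t}\,d\omega.$$

The function $B^*$ is nondecreasing and vanishes at $-\infty$. It satisfies $B^*(s+1)\le e^{2t}B^*(s)$ and $B^*(s)\ge c\min(e^s,1)^{2t}$. Hence $e^{-ps}+nB^*(s)\ge cn^{p/(2t+p)}$, and $M(s)\asymp n^{-1}e^{-ps}+B^*(s)$ uniformly in $s$. This proves (i).

(ii) Each listed $G$ is integrable, and $\widehat{DG}=\omega\cdot\nabla\widehat G$. As $\widehat K$ is analytic, (2.1) gives $|\widehat G(\omega)|\le C\min(|\omega|,1)^t$. Therefore

$$\|G_s*\tilde f\|_2^2\le CB^*(s)+C\|\tilde f-f\|_2^2\le CM(s).\tag{3.4}$$

The variances are at most $C(n^{-2}e^{-ps}+n^{-1}\|G_s*\tilde f\|_2^2)\le CM(s)/n$. The bound on $\nu_s$ follows from the first inequality in the next display.

(iii) For fixed $s$ and $i$, Bernstein's inequality gives

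$$\#\{j:|X_j-X_i|\le4e^s\}\le C(ne^{ps}+\log n),$$

$$|n\xi_i-(G_s*\tilde f)(X_i)|\le C\{M(s)^{1/2}+M(s)\}\log n,\qquad\sum_j(G_s*\tilde f)^2(X_j)\le CnM(s).$$

For the first two bounds we condition on $X_i$, and for the third we use (3.4) and $nM_0\ge n^c$. The failure probability can be made smaller than any given power of $n^{-1}$ by increasing $C$. By monotonicity and Hölder continuity, a grid of polynomial size extends the bounds to all $i$ and all $s\in[s_*,\log n]$.

The first bound controls $N(2e^s)$. It yields the stated estimate of $\bar\nu_s$, and also $\sum\xi_{ij}^2\le Cw(s)^2\log n$. The other two give $\sum\xi_i^2\le Cw(s)^2\log^2n$. For $s>\log n$ we have, trivially, $\bar\nu_s\le C/n$, $b_j(s)\le Cn^{-1/2}e^{-ps}$ and $M(s)\ge c$. With probability tending to one, no two observations are within $4e^{s_*}$ of each other, and then $b(s)\le Cn^{-2}e^{-ps}\log^2n$ for $s<s_*$.

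Thus $b(s)\le Cw(s)\log^4n$ for all $s$. The bound on $d_0$ follows from (i), which also gives $w\le n^{-c}M$.

Inequality (2.8), with $\tilde M$ in place of $M$, used only (2.5) and Lemma 3.2. It therefore holds with probability at least $1-3\gamma\to1$. By (3.3) and nearness, $|\tilde M-M|\le n^{-c}M$. This proves the bound for $H$. Apply it to the pairs $(\hat s_c,s_0)$ and $(\hat s_0,s_0)$, and then to $(s,\hat s_c)$ with $s\in\mathscr A$, to obtain the last assertion. ∎

**Lemma 3.4.** *Under* (2.9), *$\sigma_n^2\asymp M_0/n$ and $\kappa_n\asymp M_0$. Let the sample come from a density near $f$. Then, with probability tending to one, $\mathscr A\cup\{\hat s_0\}$ lies within $n^{-c}$ of $s_0$, and $nR(s)\ge n^c$ whenever $|s-s_0|\ge\varepsilon$. Moreover $x(\hat s_0)=Z_n+o_p(1)$, and* (2.10) *and* (2.11) *hold uniformly in $|s-s_0|\le\varepsilon$.*

*Proof.* Since $M_0\to0$, we have $h_0\to0$. Under $f$, the degenerate component of $(L_1)_{s_0}(X_1-X_2)$ has variance asymptotic to $h_0^{-p}\int L_1^2\int f^2$. Hence $\sigma_n^2\ge cn^{-2}h_0^{-p}\ge cM_0/n$. Lemma 3.3(ii) gives the reverse inequality.

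We have

$$B''(s)=(2\pi)^{-p}\int|\widehat f(\omega)|^2\chi(e^s\omega)\,d\omega,\qquad\chi\equiv(\omega\cdot\nabla)^2(1-\widehat K)^2.$$

The function $\chi$ is the Fourier transform of $D^2(K*K-2K)$. It is analytic, is $O(|\omega|^{2t})$ at zero, and vanishes at infinity. Consequently $|B''|\le CM$, and

$$\sup_\omega|\chi(e^u\omega)-\chi(\omega)|/\min(|\omega|,1)^{2t}\to0\quad\text{as }u\to0.$$

Replacing $f$ by $\tilde f$ changes $B''$ by at most $CM^{1/2}\|\tilde f-f\|_2$. Also (2.9) gives $\kappa_n\ge cM_0$. It follows that $\kappa_n\asymp M_0$, and that $\tilde M''(s)=\kappa_n\{1+o(1)\}$ uniformly in $|s-s_0|\le\varepsilon$.

Lemma 3.3(iii) and (2.9) locate $\mathscr A\cup\{\hat s_0\}$ as stated. They also give $R(s)\ge\Delta(s)-\Delta(s_0)\ge c\varepsilon^2M_0$ for $|s-s_0|\ge\varepsilon$, which suffices by Lemma 3.3(i). By (2.3) and Lemma 3.3(ii), $Z_n=O_p(1)$ and

$$E\int_{s_0-\varepsilon}^{s_0+\varepsilon}\{|\delta''|+|(CV-\tilde M)''|\}\le C\varepsilon\sigma_n=o(\sigma_n).$$

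Since $CV'(\hat s_c)=0$, this proves (2.10). It also shows that

$$\Delta'(s)/\sigma_n=x(s)\{1+o(1)\}-Z_n+o_p(1).$$

Setting $s=\hat s_0$ gives $x(\hat s_0)=Z_n+o_p(1)$, and integrating from $\hat s_0$ gives (2.11). ∎

The alternatives below use random signs, as in minimax testing [15]. Their covariance is matched to the derivative of the cross-validatory error, which is what produces the exact constant. The identification of a likelihood ratio from its second moment is familiar from Janson [16].

**Lemma 3.5.** *Assume* (2.9), *and let $0<\iota<1$. There is a statistic $T\in\mathbb R^3$, and for each $\vartheta\in[0,\infty)^3$ a random density $\tilde f$, near $f$ uniformly over its realisations, with the following properties. Let $P_\vartheta$ be the joint law of $\tilde f$ and a sample from it, and let $\mathscr L_\vartheta$ be the likelihood ratio of that sample with respect to $P_f$. Every subsequence has a further subsequence along which, for some matrix $\Sigma$:*

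(i) *Under $P_\vartheta$, $Z_n=\beta\cdot(T-\Sigma\vartheta)+r_n+o_p(1)$, where $Er_n^2\le C\iota^2$.*

(ii) *Under $P_f$, $T\xrightarrow{\mathscr D}N(0,\Sigma)$, and*

$$\mathscr L_\vartheta-\exp(\vartheta\cdot T-\tfrac12\vartheta\cdot\Sigma\vartheta)\xrightarrow p0,\qquad\limsup E\mathscr L_\vartheta^2\le\exp(\vartheta\cdot\Sigma\vartheta).$$

(iii) *$\|\Sigma\|\le C$ and $|(\beta\cdot\Sigma\beta)^{1/2}-1|\le C\iota$.*

*The constant $C$ does not depend on $\iota$ or $\vartheta$.*

*Proof.* Write $h=h_0$, $g(x,y)\equiv L_1\{(x-y)/h\}$ and

$$\varsigma\equiv n(n-1)h^p\sigma_n\asymp nh^{p/2}.$$

Then $Z_n=W/\varsigma$, where $W$ is formed from $g$ under the sampling density. Since $M_0\asymp(nh^p)^{-1}$, we have $h\le n^{-c}$ and $nh^p\to\infty$. Constants implied by $O(\cdot)$ may depend on $\iota$ and $\vartheta$.

*Construction.* The function $\widehat L_1$ is real, even and square integrable. Approximate the square roots of its positive and negative parts, in $L^4$, by Fourier transforms of real even functions $\phi_\pm\in C_c^\infty$. Then $\phi_+*\phi_+-\phi_-*\phi_-$ approximates $L_1$ in $L^2$. For $\eta>0$ and $l\in\mathbb Z^p$, put

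$$\phi_l^\pm(x)\equiv\eta^{p/2}\phi_\pm(x/h-\eta l),\qquad k_\pm(x,y)\equiv\sum_l\phi_l^\pm(x)\phi_l^\pm(y).$$

The kernels $k_\pm$ are bounded, and vanish unless $|x-y|=O(h)$. They are Riemann sums, and converge uniformly to $(\phi_\pm*\phi_\pm)\{(x-y)/h\}$ as $\eta\to0$. So we may choose $\phi_\pm$ and $\eta$, independently of $n$, such that for all $x$,

$$\int(g-k_++k_-)^2\,dy\le\iota^2h^p,\qquad\int k_\pm^2\,dy\le Ch^p.\tag{3.5}$$

Under $f$, let $a$ be the linear Hoeffding component of $g$, and $q_\pm$ the degenerate component of $k_\pm$. Thus $q_\pm=\sum_l\bar\phi_l^\pm\otimes\bar\phi_l^\pm$, where $\bar\phi\equiv\phi-\int\phi f$. Define $T=(T_0,T_+,T_-)$ by

$$T_0\equiv\varsigma^{-1}(n-1)\sum_ia(X_i),\qquad T_\pm\equiv\varsigma^{-1}\sum_{i\ne j}q_\pm(X_i,X_j).\tag{3.6}$$

Under $f$ we have $\operatorname{var}T_0\le1$ and, by (3.5), $\operatorname{var}T_\pm\le C$. Pass to a subsequence along which the covariance matrix of $T$ converges to $\Sigma$.

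For $\vartheta=(\vartheta_0,\vartheta_+,\vartheta_-)$ and independent random signs $\zeta=(\zeta_l^\pm)$, set $\tilde f\equiv f(1+\psi)$, where

$$\psi\equiv\psi_0+\Psi\zeta,\qquad\psi_0\equiv\frac{\vartheta_0(n-1)a}\varsigma,\qquad\Psi\zeta\equiv\sum_\pm\Big(\frac{2\vartheta_\pm}\varsigma\Big)^{1/2}\sum_l\zeta_l^\pm\bar\phi_l^\pm.\tag{3.7}$$

In what follows, unmarked norms and inner products of functions are those of $L^2(f)$, and kernels act as operators on that space. The operators $g$, $k_\pm$ and $q_\pm$ have norm $O(h^p)$. We have $\int\psi f=0$ and, uniformly in $\zeta$,

$$\|\psi\|_\infty=O(h^{p/2}+\varsigma^{-1/2}),\qquad n\|\psi_0\|^2=\vartheta_0^2\operatorname{var}T_0,\qquad\|\psi\|^2=O(\varsigma^{-1})=O(h^{p/2}M_0).$$

So for large $n$, $\tilde f$ is a density near $f$. Regard $\Psi$ as an operator from $\ell^2$ to $L^2(f)$, and put $\Xi\equiv n\Psi^*\Psi$. Since $\Psi\Psi^*=2\varsigma^{-1}\sum_\pm\vartheta_\pm q_\pm$, the operator and Hilbert–Schmidt norms of $\Xi$ satisfy

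$$\|\Xi\|_{\rm op}=O(h^{p/2}),\qquad\|\Xi\|_{\rm HS}^2=\frac{2n}{n-1}\operatorname{var}(\vartheta_+T_++\vartheta_-T_-).\tag{3.8}$$

*Fluctuations under $\tilde f$.* Fix $\zeta$, and let tildes denote expectations and Hoeffding components under $\tilde f$. Up to additive constants, the linear components of $q_\pm$ and $g$ are now $q_\pm\psi$ and $a+g\psi$. The terms $q_\pm\psi$ and $g\psi$ make contributions to $T_\pm$ and $Z_n$ of variance

$$O(n^3h^{2p}\|\psi\|^2\varsigma^{-2})=O(h^{p/2}).$$

Hence $T_\pm-\tilde ET_\pm=\varsigma^{-1}\sum_{i\ne j}\tilde q_\pm(X_i,X_j)+o_p(1)$, and

$$Z_n=\beta\cdot(T-\tilde ET)+r_n+o_p(1).\tag{3.9}$$

Here $r_n$ is formed in the same way from the degenerate component of $g-k_++k_-$. By (3.5), $\tilde Er_n^2\le C\iota^2$. When $\vartheta=0$ the term $o_p(1)$ is absent and $\operatorname{var}Z_n=1$, which proves (iii).

The variance of a degenerate component is the squared $L^2$ distance of the kernel from the additive functions. Since $\|\psi\|_\infty\to0$, passing from $f$ to $\tilde f$ changes it only by a factor $1+o(1)$. The same is true of the variance of $a$. Apply Lemma 3.1(ii), after scaling by a constant, to any linear combination of the three leading terms. Here $\nu=O(nh^p+\log n)=o(\varsigma)$. By the Cramér–Wold device, $T-\tilde ET\xrightarrow{\mathscr D}N(0,\Sigma)$ uniformly in $\zeta$.

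*Means.* We have

$$\tilde ET_0=\vartheta_0\operatorname{var}T_0+n(n-1)\varsigma^{-1}\langle a,\Psi\zeta\rangle,\qquad\tilde ET_\pm=n(n-1)\varsigma^{-1}\langle\psi,q_\pm\psi\rangle.$$

The random part of $\tilde ET_0$ has variance at most $\|\Xi\|_{\rm op}\to0$. The terms of $\tilde ET_\pm$ which involve $\psi_0$ are $O(n^{3/2}h^p\varsigma^{-3/2})=O(h^{p/4})$. What remains is a quadratic form in $\zeta$. Its mean is

$$n(n-1)\varsigma^{-1}\operatorname{tr}(q_\pm\Psi\Psi^*)=\operatorname{cov}_f(T_\pm,\vartheta\cdot T),$$

and its standard deviation is at most $2^{1/2}n\varsigma^{-1}\|q_\pm\|_{\rm op}\|\Xi\|_{\rm HS}=O(h^{p/2})$. Thus $\tilde ET\to\Sigma\vartheta$ in probability. With (3.9) this proves (i). It also shows that $T\xrightarrow{\mathscr D}N(\Sigma\vartheta,\Sigma)$ under $P_\vartheta$.

*The likelihood ratio.* Let $\psi'$ be formed from independent signs $\zeta'$. Then

$$E_f\mathscr L_\vartheta^2=E(1+\langle\psi,\psi'\rangle)^n\le E\exp\{n\|\psi_0\|^2+y\cdot(\zeta+\zeta')+\zeta\cdot\Xi\zeta'\},$$

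where $y\equiv n\Psi^*\psi_0$ satisfies $|y|^2\le n\|\psi_0\|^2\|\Xi\|_{\rm op}\to0$. Since $\cosh u\le e^{u^2/2}$, the right side does not decrease when first $\zeta$ and then $\zeta'$ is replaced by a standard normal sequence. (Truncate to finitely many signs and pass to the limit.) The resulting Gaussian integral equals

$$\det(I-\Xi^2)^{-1/2}\exp\{n\|\psi_0\|^2+y\cdot(I-\Xi)^{-1}y\}.$$

By (3.8), this converges to $\exp(\vartheta\cdot\Sigma\vartheta)$.

Let $(T_\infty,\mathscr L_\infty)$ be any weak limit of $(T,\mathscr L_\vartheta)$ under $P_f$. Uniform integrability and the limit law of $T$ under $P_\vartheta$ give

$$E(\mathscr L_\infty|T_\infty)=\exp(\vartheta\cdot T_\infty-\tfrac12\vartheta\cdot\Sigma\vartheta).$$

The right side has second moment $\exp(\vartheta\cdot\Sigma\vartheta)$, and by Fatou's lemma $E\mathscr L_\infty^2$ is no larger. So $\mathscr L_\infty$ equals its conditional mean, which proves (ii). ∎

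**Lemma 3.6.** *Assume* (2.9). *For every $\lambda>0$ there is a random density $\tilde f$, near $f$ uniformly over its realisations, such that $P\{|\tilde M'(s_0)|\ge\lambda\sigma_n\}\to1$. The likelihood ratio of a sample from it has bounded second moment under $P_f$.*

*Proof.* As $n\to\infty$, $L_3$ converges uniformly to $L_\infty\equiv D(K*K-2K)\ne0$. By the approximation used in Lemma 3.5, some real even $\phi_+\in C_c^\infty$ satisfies $\int L_\infty(\phi_+*\phi_+)\ne0$. Put $g_3(x,y)\equiv L_3\{(x-y)/h\}$. Since $q_+-k_+=O(h^p)$ uniformly, for small fixed $\eta$ and large $n$ we have

$$|\operatorname{tr}(g_3q_+)|=\Big|\iint g_3(x,y)k_+(x,y)f(x)f(y)\,dx\,dy+O(h^{2p})\Big|\ge ch^p.$$

Use (3.7) with this $\phi_+$ and with $\vartheta=(0,\vartheta_+,0)$. The proofs of nearness and of the second moment bound did not use the first inequality in (3.5), so they still apply.

Since $M'(s_0)=0$,

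$$\tilde M'(s_0)/\sigma_n=n(n-1)\varsigma^{-1}\{2\langle g_31,\psi\rangle+\langle\psi,g_3\psi\rangle\}.$$

By (3.4), $\|g_31\|^2=O(h^{2p}M_0)$. So the first term has mean zero and variance $O(\|\Xi\|_{\rm op})=o(1)$. As before, the second has standard deviation $O(h^{p/2})$. Its mean is $2\vartheta_+n(n-1)\varsigma^{-2}\operatorname{tr}(g_3q_+)$, which is at least $c\vartheta_+$ in absolute value. Choose $\vartheta_+>\lambda/c$. ∎
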